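\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}

\begin{document}
\title{Worst-Case Exponents of Posterior Mass for\\ Gaussian Cox Processes with Filtered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $n$ thinned realisations of a Poisson process, Grant and Leslie bounded by a negative power of $n$ the expected posterior mass that Quadratic and Sigmoidal Gaussian Cox Processes place outside a Hellinger-type ball of radius $\epsilon_n$. We show how far such a bound can be improved. Let the true rate be positive and H\"older smooth, and non-constant in the sigmoidal case. Let $\epsilon_n$ lie between the minimax rate and one, with a logarithmic margin on each side. We construct filters, depending on $n$, for which the mass is at least $\exp\{-(\frac12+o(1))n\epsilon_n^2\}$ under each model. The constant $\frac12$ is exact when the prior on the inverse length scale has a slightly lighter tail than the usual Gamma choice. If that lighter prior is also suitably truncated from below, both constants remain $\frac12$, while the exponential link gives the constant $1$. Finally, with the lighter tail, a squared exponential covariance and no filtering, the quadratic model attains the constant $1$ at radii $n^{-\beta}$ in our range when $\beta>\frac14$, and falls strictly short of it when $\beta<\frac14$.
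\end{abstract}

\section{Introduction}

A Gaussian Cox process (GCP) models the rate function $\lambda$ of a Poisson process as a transformation of a Gaussian process $g$. The usual transformations are the square (QGCP, \cite{Lloyd}), a multiple of the logistic function (SGCP, \cite{Adams}) and the exponential (LGCP, \cite{Moller}). A contraction result for such a model involves a radius $\epsilon_n$ and the mass left outside it,
\begin{equation}\label{eq:f}
f_n=\E_{\lambda_0}\Pi\big(d_n(\lambda,\lambda_0)\ge\epsilon_n\mid X_{1:n}\big).
\end{equation}
Most studies concern the radius. Grant and Leslie \cite{GL} argued that sequential decision making and experimental design also need a rate for $f_n$, valid when each realisation is thinned by an arbitrary known filter. For $\alpha$-smooth rates on $[0,1]^d$ they give, up to logarithms, $f_n\lesssim n^{-d/(4\alpha+d)}$ for the QGCP and $f_n\lesssim n^{-d/(2\alpha+d)}$ for the SGCP. They leave open the tightness of their bounds and the case of the LGCP.

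We study the \emph{exponent}, by which we mean the constant $c$ in $f_n=\exp\{-(c+o(1))n\epsilon_n^2\}$. Two values arise in elementary examples. A flat prior on a Gaussian mean has exponent $1$, and a prior on two nearby points has exponent $\frac12$. One might expect a prior with full support to behave like the first example. We find that this depends on the link function. For positive H\"older rates, and radii in the range \eqref{eq:range} below, we show that
\begin{enumerate}
\item suitable $n$-dependent filters force the exponent down to $\frac12$ for the QGCP, and for the SGCP at every non-constant rate, under every length scale prior allowed in \cite{GL};
\item no filter forces it lower if the length scale prior is sufficiently light-tailed;
\item the LGCP has worst-case exponent $1$ under a truncated version of that prior, and obeys an explicit finite-$n$ bound under any centred Gaussian prior; and
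\item for unfiltered data, the QGCP with squared exponential covariance and light-tailed length scale prior has exponent $1$ at polynomial radii below $n^{-1/4}$, but not above.
\end{enumerate}
The first of these is our main result. It uses a latent function so steep that, on the observed set, the prior can afford its slope but cannot afford comparable curvature. The model then offers two nearby rates and essentially nothing between them.

Section 2 describes the models, Section 3 states and proves the results, and Section 4 lists what remains open. Lemmas are proved in the appendices.

\subsection{Related Literature}

Contraction rates for randomly rescaled Gaussian processes are due to van der Vaart and van Zanten \cite{VV}. They were carried over to Poisson intensities in \cite{GS} and, for the SGCP, in \cite{KZ}. Rates under an exponential link are now available in related models \cite{DG}. Exponential upper bounds on posterior mass go back at least to \cite{GGV,SW}, and exponential lower bounds appear in \cite{HRS}. These bounds do not have matching constants. Our upper bounds for the QGCP and SGCP in Theorem~\ref{thm:half} follow this tradition, using brackets and the square root device of Walker \cite{Walker}.

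The closest exact result we know is that of Hart and Rinott \cite{HR}. They find the asymptotics of the expected posterior density in parametric exponential families by passing to the midpoint of two natural parameters. Theorem~\ref{thm:gen}(i) is the Poisson process form of their identity. The two-point exponent is Chernoff's \cite{Chernoff}. Kester and Kallenberg \cite{KK} showed the importance of exponential convexity for large deviations of parametric estimators. The sign ambiguity of the QGCP, which we exploit, was discussed as a computational difficulty by John and Hensman \cite{JH}. We know of no earlier exact exponent for \eqref{eq:f} under a Gaussian process prior.

\section{Model}

\subsection{Likelihood}

Let $S=[0,1]^d$, and fix a strictly positive $\lambda_0\in\mathcal C^\alpha(S)$ with $\alpha>0$. We observe independent Poisson processes $X_1,\dots,X_n$ with rates $\gamma_i\lambda_0$. The filters $\gamma_i:S\to[0,1]$ are known, measurable and non-random. Put $\Gamma=\sum_i\gamma_i$. The superposition $X=\sum_iX_i$ is sufficient. Relative to a Poisson process of rate $\Gamma$, its density under $\lambda$ is
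\[
p_\lambda=\exp\Big(\int\log\lambda\,dX-\int(\lambda-1)\Gamma\Big).
\]

\subsection{Prior Models}

The QGCP, SGCP and LGCP take $\lambda=g^2$, $\lambda=\lambda^*\sigma(g)$ and $\lambda=e^g$, where $\sigma(x)=1/(1+e^{-x})$. The scalar $\lambda^*$ is independent of $g$ and has a positive continuous density on $(0,\infty)$, with $\Pi(\lambda^*>x)\le Ce^{-cx^\kappa}$ for some $\kappa>0$.

Given an inverse length scale $l=a$, the process $g$ has the centred Gaussian law $\Pi_a$ with covariance $\int e^{i\langle\xi,a(x-x')\rangle}\mu(\xi)d\xi$. We assume that $\mu(\xi)\le Ce^{-c|\xi|}$ and that $\mu$ is bounded away from zero near the origin. The squared exponential covariance $e^{-a^2|x-x'|^2}$ has $\mu(\xi)\propto e^{-|\xi|^2/4}$. The density of $l$ satisfies, for some $c_1,c_2>0$, some $q\ge0$ and all large $x$,
\begin{equation}\label{eq:hyper}
\exp(-c_1x^d\log^qx)\le\pi_l(x)\le\exp(-c_2x^d\log^qx).
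\end{equation}
This is the condition of \cite{VV,GL}. A Gamma prior on $l^d$, which is the case worked out in \cite{GL}, has $q=0$.

\subsection{Additional Notation}

Let $H^2(\lambda,\lambda')=\int(\sqrt\lambda-\sqrt{\lambda'})^2\Gamma$ and $d_n=H/\sqrt n$. Put
\[
t=n\epsilon_n^2,\quad L=\log n,\quad Q=q+d+2,\quad a_n=n^{1/(2\alpha+d)},\quad\delta_n=a_n^{-\alpha},
\]
so that $n\delta_n^2=a_n^d$. With $\cB=\{H^2(\lambda,\lambda_0)\ge t\}$ we have $f_n=\E_{\lambda_0}\Pi(\cB\mid X)$. We write $\bar f_n$ for the supremum of $f_n$ over all filters $\gamma_{1:n}$. The \emph{truncated prior} is the prior above conditioned on $l\ge a_n$.

The theorems of \cite{GL} use the distance $n^{-1}\sum_i\|\sqrt{\gamma_i\lambda}-\sqrt{\gamma_i\lambda_0}\|_2$. It is at most $d_n$, with equality when the filters coincide. They coincide in all our examples, so Theorems~\ref{thm:half}--\ref{thm:iid} hold for that distance too.

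For an event $\cA$ concerning $(l,\lambda^*,g)$, let $m_\cA=\int_\cA p_\lambda\,d\Pi$, and let $m=\int p_\lambda\,d\Pi$. Define $K_s(\nu,\lambda)=\int\phi_s(\nu,\lambda)\Gamma$, where
\[
\phi_s(v,u)=u-v+\frac{v-u^sv^{1-s}}s\quad(s<1,\ s\ne0),\qquad\phi_0(v,u)=u-v-v\log\frac uv,
\]
and $\phi_0(0,u)=u$. Thus $K_0$ is the Kullback--Leibler divergence, $K_{1/2}=H^2$, and $\phi_{-1}(v,u)=(u-v)^2/u$. For $v>0$, the function $\phi_s(v,\cdot)$ is strictly convex, with minimum zero at $v$.

We write $B(w,\delta)=\{g:\|g-w\|_\infty\le\delta\}$. The constants $c,C>0$ may change between lines, but never depend on $n$ or the filters.

\section{Posterior Contraction Results}

We consider radii satisfying
\begin{equation}\label{eq:range}
n^{-\alpha/(2\alpha+d)}(\log n)^{7Q}\le\epsilon_n\le(\log n)^{-7Q}.
\end{equation}
This range contains the QGCP radius of \cite{GL}, and reaches their SGCP radius up to a logarithmic factor.

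\begin{theorem}\label{thm:half}
Consider the QGCP or the SGCP, with the original or the truncated prior, and assume \eqref{eq:range}.
\begin{enumerate}
\item[(a)] For the SGCP, suppose that $\lambda_0$ is not constant. Then for every $q\ge0$,
\[
\bar f_n\ge\exp\{-(\tfrac12+o(1))n\epsilon_n^2\}.
\]
\item[(b)] If $q>d+1$, then $\bar f_n\le\exp\{-(\frac12+o(1))n\epsilon_n^2\}$. For every $q\ge0$ and all large $n$, we have $\bar f_n\le\exp\{-cn\epsilon_n^2/\log^{d+1}n\}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:log}
Consider the LGCP.
\begin{enumerate}
\item[(a)] Let the prior on $g$ be any centred Gaussian law on $\mathcal C(S)$. Let $0<\delta\le\frac12$ and $\zeta=-\log\Pi(B(\log\lambda_0,\delta))$. For every $n$ and every $\epsilon_n>0$,
\[
\bar f_n\le\sqrt2\exp\big\{-(1-2\delta^2)n\epsilon_n^2+10n\delta^2\|\lambda_0\|_1+2\zeta\big\}.
\]
\item[(b)] Under the truncated prior with $q>d+1$, and \eqref{eq:range}, we have $\bar f_n=\exp\{-(1+o(1))n\epsilon_n^2\}$.
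\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:iid}
Consider the QGCP with squared exponential covariance, $q>d+1$ and $\gamma_i\equiv1$. Let $\epsilon_n=n^{-\beta}$ with $0<\beta<\alpha/(2\alpha+d)$.
\begin{enumerate}
\item[(a)] If $\beta>\frac14$, then $f_n=\exp\{-(1+o(1))n\epsilon_n^2\}$.
\item[(b)] If $\beta<\frac14$, then $f_n\ge\exp\{-(1-\eta)n\epsilon_n^2\}$ for some $\eta>0$ and all large $n$.
\end{enumerate}
\end{theorem}

Take $\lambda_0$ non-constant and the truncated prior with $q>d+1$. Then one and the same law for $g$ gives worst-case exponents $\frac12$, $\frac12$ and $1$ under the three links. The reason is that $f_n$ is governed by the prior mass near $\sqrt{\lambda\lambda_0}$. Under the exponential link this rate corresponds to the average of two latent functions, whose prior mass is controlled by log-concavity. Under the other links it need not.

Some restriction on $q$ is necessary in the first assertion of Theorem~\ref{thm:half}(b), as Appendix~\ref{app:gamma} shows.

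\subsection{Posterior mass under general priors}

All three proofs rest on the following inequalities, which are proved in Section~\ref{sec:gen}.

\begin{theorem}\label{thm:gen}
Take any filters and any prior on bounded rate functions with $m>0$.
\begin{enumerate}
\item[(i)] Writing $\nu_\lambda=\sqrt{\lambda\lambda_0}$, for any event $\cA$,
\[
\E_{\lambda_0}\Pi(\cA\mid X)=\int_\cA e^{-H^2(\lambda,\lambda_0)}\,\E_{\nu_\lambda}(p_{\nu_\lambda}/m)\,d\Pi\ \ge\int_\cA e^{-H^2(\lambda,\lambda_0)}d\Pi.
\]
\item[(ii)] If $k>0$, and $\nu$ and the rates in $\cA$ are positive, then
\[
\E_\nu(p_\nu/m)^k\le\Pi(\cA)^{-k}\exp\{k\sup\nolimits_\cA K_{-k}(\nu,\lambda)\}.
\]
\item[(iii)] Let $\nu\ge0$ be bounded and $0<s<1$. Suppose that $\cS$ splits into $N$ pieces, within each of which the rates differ by at most $n^{-1/s}$ on $\{\Gamma>0\}$. Then
\[
\E_\nu(m_\cS/p_\nu)^s\le N\exp\{2+\|\nu\|_\infty^{1-s}-s\inf\nolimits_\cS K_s(\nu,\lambda)\}.
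\]
\item[(iv)] In the setting of (iii), for any $\cA\subset\cB$,
\begin{align*}
\log f_n\ge{}&\log\Pi(\cA)-K_0(\nu,\lambda_0)-\sup\nolimits_\cA K_0(\nu,\lambda)\\
&+\min\{\inf\nolimits_\cS K_s(\nu,\lambda),-\log\Pi(\cS^c)\}-s^{-1}(\log N+3+\|\nu\|_\infty^{1-s}).
\end{align*}
\end{enumerate}
\end{theorem}

By (i), the exponent is at most $1$ for any prior that gives mass $e^{-o(t)}$ to each shell $\{t\le H^2(\lambda,\lambda_0)\le(1+\eta)t\}$, $\eta>0$. The constant in Theorem~\ref{thm:log}(b) is therefore the best possible among such priors.

\subsection{Proof of Theorem~\ref{thm:half}: The QGCP and SGCP models}

Let $t'$ be any sequence with $a_n^dL^Q\le t'\le n$. Unless stated otherwise, $t'=t$ and $n$ is large. The next two lemmas hold for both the original and the truncated prior.

\subsubsection{Prior Mass Condition}

\begin{lemma}\label{lem:mass}
Fix $w\in\mathcal C^\alpha(S)$ and let $a_n\le a\le n^2$. Let $h\in L^2(\R^d)$ be real, with Fourier transform supported in $\{|\xi|\le\Omega\}$, and suppose that $\mu_*=\inf_{|\xi|\le\Omega/a}\mu(\xi)>0$. Then, with $C$ independent of $a$ and $h$,
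\[
-\log\Pi_a(B(w+h,C\delta_n))\le Ca^d\big(L^{d+1}+\|h\|_{L^2(\R^d)}^2/\mu_*\big).
\]
The same bound holds for $\Pi$ after adding $Ca^dL^q$ to the right side.
\end{lemma}

Apply this with $h=0$ and $a=a_n$. According to the link, take $w=\sqrt{\lambda_0}$, $w=\log\lambda_0$ or $w=\sigma^{-1}(\lambda_0/(2\|\lambda_0\|_\infty))$. In the last case also require $|\lambda^*-2\|\lambda_0\|_\infty|\le1/n$. We obtain an event of mass at least $\exp(-Ca_n^dL^{Q-1})$ on which $\|\lambda-\lambda_0\|_\infty\le C\delta_n$, and so $K_{-k}(\lambda_0,\lambda)\le C_ka_n^d$. For fixed $\eta\in(0,1]$, Theorem~\ref{thm:gen}(ii) with $k=3/\eta$ and Markov's inequality give
\begin{equation}\label{eq:evid}
\mathbb P_{\lambda_0}(m/p_{\lambda_0}<e^{-\eta t'})\le e^{-2t'}.
\end{equation}
Since $\E_{\lambda_0}(m_\cA/p_{\lambda_0})\le\Pi(\cA)$, it follows for all three links that
\begin{equation}\label{eq:small}
\Pi(\cA)\le2e^{-4t'}\quad\Longrightarrow\quad\E_{\lambda_0}\Pi(\cA\mid X)\le2e^{-2t'}.
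\end{equation}

\subsubsection{Definition of Sieves}

Put $D=d+2$ and $\bar a=(C_0t'/L^q)^{1/d}$, and define
\[
\cG(a)=\{g:\|\partial^jg\|_\infty\le n^2|j|!\,(C_1a)^{|j|}\text{ for all multi-indices }j\}.
\]
Let $\cS$ be the event
\[
l\le\bar a,\qquad g\in\cG(\bar a),\qquad\|\partial_1^Dg\|_2\le C_2(t')^{D/d},\qquad\lambda^*\le n^{2/\kappa},
\]
where the last condition applies only to the SGCP.

\begin{lemma}\label{lem:sieve}
For suitable $C_0,C_1,C_2$, both $\Pi(\cS^c)$ and $\Pi(l\le a_n,\,g\notin\cG(a_n))$ are at most $e^{-4t'}$. Given $k>0$ and a cube in $S$ of volume $v$, the event $\cS$ splits into $N$ pieces with
\[
\log N\le C_k(1+v\bar a^d)L^{d+1},
\]
within each of which the functions $g$ differ by at most $n^{-k}$ on the cube. For the QGCP and SGCP the same holds for the functions $\lambda$.
\end{lemma}

\subsubsection{The Upper Bound}

Use $\Pi(\cB\cap\cS\mid X)\le(m_{\cB\cap\cS}/m)^{1/2}$ together with \eqref{eq:evid}, \eqref{eq:small} and Theorem~\ref{thm:gen}(iii) at $\nu=\lambda_0$, $s=\frac12$. For all filters,
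\[
f_n\le3e^{-2t'}+CNe^{\eta t'/2-t/2},\qquad\log N\le Ct'L^{d+1-q}.
\]
If $q>d+1$, take $t'=t$ and let $\eta\downarrow0$. In general, take $t'=ct/L^{d+1}$ with $c$ so small that $\log N\le t/4$. This proves (b).

\subsubsection{Construction of the Filters}

Fix an interior point $x_0$, put $r_0=\lambda_0(x_0)$, and fix $r_1>r_0$. For the SGCP we require $r_1=\lambda_0(x_*)$ at another interior point $x_*$. In both models $r_1/r_0$ can be taken arbitrarily close to one; for the SGCP this holds because $\lambda_0$ is continuous and non-constant. The number $r=(r_1-r_0)/\log(r_1/r_0)$ lies in $(r_0,r_1)$ and satisfies $\phi_0(r,r_0)=\phi_0(r,r_1)=:c_*$. Taylor expansion gives
\begin{equation}\label{eq:theta}
\theta:=\frac{c_*}{(\sqrt{r_1}-\sqrt{r_0})^2}\to\frac12\qquad\text{as }r_1/r_0\to1,
\end{equation}
and we assume $\theta\le1$. Translate coordinates so that $x_0=0$, and set
\[
\omega=(t/L^Q)^{1/d},\qquad A=L^{4Q},\qquad\rho=A^{-2/d},\qquad I=\lfloor\omega\rho/L\rfloor.
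\]
By \eqref{eq:range}, $\omega\ge a_n$ and $I\to\infty$. For $|y|\le\sqrt L$, let $F(y)$ be the union of thin slabs formed by the points
\begin{equation}\label{eq:point}
x_i(y)=\Big(\frac{2\pi i}\omega+\frac{y+u}{A\omega},\,x'\Big),\qquad1\le i\le DI,\quad u\in[0,1/L],\quad x'\in[0,\rho/L]^{d-1}.
\end{equation}
These sets have a common volume of order $A^{-3}L^{-d-1}$. They lie in the box
\[
U=[\pi/\omega,(2DI+1)\pi/\omega]\times[0,\rho/L]^{d-1},\qquad|U|\asymp A^{-2}L^{-d}.
\]
We use a lightly observed set $F$ and two heavily observed sets $F_0,F_1$:
\[
\begin{array}{llll}
\text{QGCP:}&F=F(\sqrt{r_1}),&F_0=F(\sqrt{r_0}),&F_1=F(-\sqrt{r_0});\\[2pt]
\text{SGCP:}&F=\bigcup_{j=1}^MF(M^j),&F_0=F(0),&F_1=x_*+[0,\rho/L]^d.
\end{array}
\]
Here $M\to\infty$ is an integer sequence with $M^M\le\sqrt L$. The three sets are disjoint for large $n$.

Let $\chi$ be a real Schwartz function with $\chi(0)=1$ and Fourier transform supported in the unit ball. Define
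\[
h(x)=\begin{cases}A\chi(x/\rho)\sin\omega x_1&\text{(QGCP)},\\
\chi(x/\rho)\{\sigma^{-1}(r_0/r_1)+A\sin\omega x_1\}+A\chi((x-x_*)/\rho)&\text{(SGCP)}.\end{cases}
\]
Let $\cA$ be the event $g\in B(h,C\delta_n)$, together with $|\lambda^*-r_1|\le1/n$ for the SGCP. The spectrum of $h$ lies in $\{|\xi|\le2\omega\}$, and $\|h\|_2^2\le CA^2\rho^d=C$. Lemma~\ref{lem:mass}, with $a$ a large multiple of $\omega$, gives
\[
-\log\Pi(\cA)\le C\omega^dL^{Q-1}=o(t).
\]
On $F(y)$ we have $A\chi(x/\rho)\sin\omega x_1=y+o(1)$. In the SGCP case, each summand of $h$ is $O(A\rho^d)=o(1)$ near the centre of the other, and $h\to\infty$ on $F\cup F_1$. Hence there is a sequence $e_n\to0$ such that, throughout $\cA$,
\begin{equation}\label{eq:fit}
|\lambda-r_1|\le e_n\ \text{ on }F,\qquad|\lambda-\lambda_0|\le e_n\ \text{ on }F_0\cup F_1.
\end{equation}
Choose $W\to\infty$ with $W\le L$ and $We_n\to0$. Fix $\eta\in(0,1)$ and put
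\[
T=\frac{(1+\eta)t}{(\sqrt{r_1}-\sqrt{r_0})^2},\qquad\Gamma=T\Big(\frac{1_F}{|F|}+W\frac{1_{F_0}}{|F_0|}+W\frac{1_{F_1}}{|F_1|}\Big).
\]
By \eqref{eq:range}, $\Gamma\le CtL^{13Q}\le n$. So $\gamma_i=\Gamma/n$ are valid filters.

\begin{lemma}\label{lem:gap}
Along any sequence $n\to\infty$, take an element of $\cS$ for each $n$, with rate $\lambda$. Suppose that $\lambda-\lambda_0\to0$ in probability at a uniform point of $F_0$, and also at a uniform point of $F_1$. Then for every compact interval $J\subset(r_0,r_1)$, the fraction of $F$ on which $\lambda\in J$ tends to zero.
\end{lemma}

\subsubsection{Concluding the Proof}

Let $\nu=r$ on $F$ and $\nu=\lambda_0$ elsewhere. Since $\lambda_0=r_0+o(1)$ on $F$, \eqref{eq:fit} gives $\cA\subset\cB$ and
\[
K_0(\nu,\lambda_0)=(c_*+o(1))T,\qquad\sup\nolimits_\cA K_0(\nu,\lambda)=(c_*+o(1))T.
\]
Fix $s\in(0,1)$ and let $c_s=\min\{\phi_s(r,r_0),\phi_s(r,r_1)\}$. We claim that
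\[
\inf\nolimits_\cS K_s(\nu,\lambda)\ge(c_s-o(1))T.
\]
It suffices to consider sequences in $\cS$ with $K_s(\nu,\lambda)=O(T)$. As $W\to\infty$, these satisfy the hypothesis of Lemma~\ref{lem:gap}. The claim follows because $\phi_s(r,\cdot)$ is continuous, decreasing below $r$ and increasing above it.

The set $\{\Gamma>0\}$ lies in two cubes of volume $O(A^{-2})$. Lemma~\ref{lem:sieve} therefore gives $\log N=o(t)$ for every $q\ge0$. By Theorem~\ref{thm:gen}(iv),
\[
\log\bar f_n\ge-2c_*T+\min(c_sT,4t)-o(t).
\]
Now $c_*T=(1+\eta)\theta t\le2t$, and $c_s\to c_*$ as $s\downarrow0$. Hence $\liminf t^{-1}\log\bar f_n\ge-(1+\eta)\theta$. Letting $\eta\downarrow0$ and using \eqref{eq:theta} proves (a). $\square$

\subsection{Proof of Theorem~\ref{thm:log}: The LGCP model}

Write $g_0=\log\lambda_0$, $\bar g=(g+g_0)/2$ and $H=H(\lambda,\lambda_0)$. Then
\[
\nu_\lambda=e^{\bar g}\le2\lambda_0+\tfrac14(\sqrt\lambda-\sqrt{\lambda_0})^2.
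\]
For $|x|\le2\delta\le1$ we have $\phi_{-1}(v,ve^x)=v(2\cosh x-2)\le5\delta^2v$. Theorem~\ref{thm:gen}(i) and (ii) give, for any event $\cA\subset\cB$,
\begin{equation}\label{eq:lg}
\E_{\lambda_0}\Pi(\cA\mid X)\le e^{-(1-2\delta^2)t+10n\delta^2\|\lambda_0\|_1}\int_\cA\frac{d\Pi}{\Pi(B(\bar g,2\delta))}.
\end{equation}

For (a) we use standard Gaussian inequalities \cite{Bog}. Let $R(g)$ be the infimum of the RKHS norm over $B(g,\delta)$. Anderson's inequality gives $\Pi(B(0,\delta))\ge e^{-\zeta}$, so the Cameron--Martin formula gives $\Pi(B(g,2\delta))\ge e^{-R^2/2-\zeta}$. By log-concavity,
\[
\Pi(B(\bar g,2\delta))\ge\Pi(B(g,2\delta))^{1/2}\,\Pi(B(g_0,2\delta))^{1/2}\ge e^{-R^2/4-\zeta}.
\]
Borell's inequality gives $\Pi(R\le x)\ge\Phi(\Phi^{-1}(e^{-\zeta})+x)\ge\Phi(x-\sqrt{2\zeta})$ for $x\ge0$. With $Z$ standard normal, it follows that
\[
\int e^{R^2/4}d\Pi\le\E e^{(Z+\sqrt{2\zeta})^2/4}=\sqrt2e^\zeta.
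\]
Substitution in \eqref{eq:lg} proves (a).

For (b) we use the following lemma.

\begin{lemma}\label{lem:mid}
Let $q>d+1$, $g_0\in\mathcal C^\alpha(S)$ and $\bar g=(g+g_0)/2$. For the original or the truncated prior, and $C$ large enough,
\[
\int_{\cS\cap\{l\ge a_n\}}\frac{d\Pi}{\Pi(B(\bar g,C\delta_n))}\le e^{o(t)}.
\]
\end{lemma}

The upper bound follows from \eqref{eq:lg} with $\cA=\cB\cap\cS$ and $2\delta=C\delta_n$, together with Lemma~\ref{lem:mid} and \eqref{eq:small}.

For the lower bound take $\gamma_i\equiv1$ and $\chi$ as above. Given $\eta>0$, choose $c$ so that $H^2/t\to1+\eta$ uniformly on $B(g_0+c\epsilon_n\chi,C\delta_n)$. This is possible because $\delta_n=o(\epsilon_n)$. The ball has mass $e^{-o(t)}$ by Lemma~\ref{lem:mass}, so Theorem~\ref{thm:gen}(i) gives $f_n\ge e^{-(1+\eta+o(1))t}$. $\square$

\subsection{Proof of Theorem~\ref{thm:iid}: The QGCP model without filtering}

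Here $g_0=\sqrt{\lambda_0}$ and $\Gamma\equiv n$.

\subsubsection{Radii Below $n^{-1/4}$}

The lower bound on $f_n$ is proved as for the LGCP. For the upper bound, we may discard $\{H^2>4t\}$ by Theorem~\ref{thm:half}(b) at radius $2\epsilon_n$. We may discard $\cS^c$ and $\{l\le a_n,\,g\notin\cG(a_n)\}$ by \eqref{eq:small}. All estimates below are uniform over what remains.

Fix a small $c>0$ and divide $S$ into cubes with side of order $n^{-c}/\bar a$. On each cube, Taylor's theorem puts $g^2$ within $O(1/n)$ of a polynomial whose degree depends only on $c$. The average of $(|g|-g_0)^2$ over the cube is at most $Cn^{1-4\beta+cd}=o(1)$, and $g_0$ is within $o(1)$ of a constant there. Equivalence of norms on polynomials of fixed degree gives $\|g^2-g_0^2\|_\infty=o(1)$. So $g$ has constant sign. By symmetry, at the cost of a factor of two, we may assume $\|g-g_0\|_\infty=o(1)$.

Now $\nu_\lambda=gg_0=\bar g^2-(g-g_0)^2/4$. For $g'\in B(\bar g,C\delta_n)$ we therefore have
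\[
K_{-1}(\nu_\lambda,g'^2)\le Cn(\|g-g_0\|_4^4+\delta_n^2)=o(t).
\]
By Theorem~\ref{thm:gen}(i) and (ii), it remains to bound the integral of $1/\Pi(B(\bar g,C\delta_n))$ by $e^{o(t)}$. Lemma~\ref{lem:mid} does this on $\{l\ge a_n\}$.

On $\{l<a_n\}$, extend $g$ to $\R^d$ by Stein's operator, which is bounded on every $W^{k,\infty}$, $k\ge0$ \cite[Ch.~VI]{Stein}. Multiply the extension by a fixed smooth cutoff. The result has bounded $L^2$ norm and $W^{k,\infty}$ norm at most $C_kn^2a_n^k$. Smoothly truncating its spectrum at $\Omega=a_nn^c$ changes it uniformly by at most $C_kn^{2-ck}$, which is below $1/n$ for large $k$. Lemma~\ref{lem:mass} with $w=g_0/2$ then gives $-\log\Pi(B(\bar g,C\delta_n))\le C\Omega^dL^Q$. This is $o(t)$ if $c$ is small enough, which proves (a).

\subsubsection{Radii Above $n^{-1/4}$}

Fix a large integer $j$. The constants $c,C$ below do not depend on it. Put
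\[
\tau=j^{-4-d},\qquad a=(\tau t/L^q)^{1/d},\qquad\omega=a\sqrt{\beta L},\qquad b=\frac{j\omega}{4\pi\sqrt L}.
\]
Place the origin at an interior point of $S$, and let $u_0=g_0(0)$. Let $\psi$ be smooth and compactly supported, with $\psi=1$ on $[-1,1]^d$. Define
\[
g_1(x)=g_0(x)+u_0\psi(x/\rho)(\cos\omega x_1-1),\qquad\rho^d=c_\rho\epsilon_n^2.
\]
Since $\beta<\frac14$, $\omega\rho$ grows as a positive power of $n$. Averaging over periods shows that $H^2(g_1^2,\lambda_0)/(n\rho^d)$ has a positive limit independent of $j$. Choose $c_\rho$ so that $H^2(g_1^2,\lambda_0)/t\to1+\tau$. Then $\cA=B(g_1,C\delta_n)$ lies in $\cB$.

Removing the frequencies above $\omega$ changes $\psi(\cdot/\rho)$ uniformly by at most $1/n$. Apply Lemma~\ref{lem:mass} with $w=g_0$, $\Omega=2\omega$, $\mu_*=cn^{-\beta}$ and $\|h\|_2^2\le Cn^{-2\beta}$. As $q>d+1$, this gives $-\log\Pi(\cA)\le C\tau t$.

Let $\nu=g_0|g_1|\,1\{|g_1|>1/L\}$. Pointwise,
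\[
\phi_0(\nu,g_0^2)+\phi_0(\nu,g_1^2)=(g_0-|g_1|)^2+O(1/L)\,1\{|g_1|\le1/L\}.
\]
Replacing $g_1$ by $g\in\cA$ changes the left side by $O(L\delta_n)$ on the support of $\psi(\cdot/\rho)$, and by $O(\delta_n^2)$ elsewhere. Therefore
\[
K_0(\nu,\lambda_0)+\sup\nolimits_\cA K_0(\nu,\lambda)\le(1+\tau+o(1))t.
\]

We next show that $\nu$ costs much more to approximate than $g_1^2$. Let $k=\lceil5L\rceil$. Let $\cS'$ be the part of $\cS$ on which $l\le b$ and $\|\partial_1^ig\|_2\le n(4b\sqrt L)^i$ for $0\le i\le k$. Given $l$, we have $\E\|\partial_1^ig\|_2^2\le(2il^2)^i$. Gaussian concentration and \eqref{eq:hyper} thus give $\Pi(\cS'^c)\le\exp(-cj^{-4}t)$.

Put $\ell=\pi/(2j\omega)=1/(8b\sqrt L)$ and $\Delta v(x)=\{v(x)-v(x+\ell e_1)\}/2$, where $e_1$ is the first unit vector. Let $V=[-\rho,\rho]^d$, and note that $k\ell=o(\rho)$. On $\cS'$, Leibniz's rule gives
\[
\|\Delta^kg^2\|_{L^1(V/2)}\le(\ell/2)^k\|\partial_1^kg^2\|_1\le2^{-k}n^2=o(\rho^d).
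\]
On the other hand, $\Delta$ fixes $e^{2ij\omega x_1}$, whose Fourier coefficient in $|\cos\omega x_1|$ has modulus $2/\{\pi(4j^2-1)\}$. Hence $\|\Delta^k|\cos\omega x_1|\|_{L^1(V/2)}\ge cj^{-2}\rho^d$. The map $\Delta^k:L^1(V)\to L^1(V/2)$ has norm at most one, and $\nu=u_0^2|\cos\omega x_1|+o(1)$ on $V$. It follows that
\[
\|g^2-\nu\|_{L^1(V)}\ge cj^{-2}\rho^d\qquad\text{on }\cS'.
\]
The left side is at most $z^2+C\rho^{d/2}z$, where $z=\||g|-\sqrt\nu\|_2$. So $K_{1/2}(\nu,\lambda)=nz^2\ge cj^{-4}t$ on $\cS'$.

Theorem~\ref{thm:gen}(iv), with $\cS'$, $s=\frac12$ and $\log N=o(t)$, now gives
\[
\liminf t^{-1}\log f_n\ge-1-Cj^{-4-d}+cj^{-4}.
\]
This exceeds $-1$ for large $j$. $\square$

\subsection{Proof of Theorem~\ref{thm:gen}: General priors}\label{sec:gen}

(i) The form of the likelihood gives $p_\lambda p_{\lambda_0}=e^{-H^2(\lambda,\lambda_0)}p_{\nu_\lambda}^2$, and the identity follows by Fubini's theorem. Jensen's inequality gives $\E_\nu(p_\nu/m)\ge1/\E_\nu(m/p_\nu)\ge1$.

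(ii) The exponential formula for Poisson processes gives
\begin{equation}\label{eq:mgf}
\E_\nu(p_\lambda/p_\nu)^s=e^{-sK_s(\nu,\lambda)}.
\end{equation}
By convexity, $m^{-k}\le\Pi(\cA)^{-k-1}\int_\cA p_\lambda^{-k}d\Pi$. Apply \eqref{eq:mgf} with $s=-k$.

(iii) Let $\delta=n^{-1/s}$, and pick a rate $\lambda_j$ from each piece. On that piece $p_\lambda\le e^{2n\delta}p_{\lambda_j+\delta}$. Since $(u+\delta)^s\le u^s+\delta^s$, we also have $sK_s(\nu,\lambda_j+\delta)\ge sK_s(\nu,\lambda_j)-\|\nu\|_\infty^{1-s}$. Now use the subadditivity of $x^s$ and \eqref{eq:mgf}.

(iv) We have $f_n\ge\E_\nu[(p_{\lambda_0}/p_\nu)(m_\cA/p_\nu)(p_\nu/m)]$. Repeated use of Jensen's inequality gives
\[
\log f_n\ge-K_0(\nu,\lambda_0)+\log\Pi(\cA)-\sup\nolimits_\cA K_0(\nu,\lambda)-s^{-1}\log\E_\nu(m/p_\nu)^s.
\]
Finally $\E_\nu(m/p_\nu)^s\le\E_\nu(m_\cS/p_\nu)^s+\Pi(\cS^c)^s$, and (iii) applies. $\square$

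\section{Conclusion}

In the range \eqref{eq:range}, a bound on posterior mass that holds for all filters cannot have exponent above $\frac12$ for the QGCP, or for the SGCP at a non-constant rate. This limit is attained when $q>d+1$. By this criterion the two models are equally good, and under the truncated prior the LGCP is better than both.

Several constants remain undetermined. For $q\le d+1$, which includes the Gamma prior, our bounds on $\log\bar f_n$ differ by a logarithmic factor. We have not found the worst-case exponent of the SGCP at a constant rate. Our extremal filters depend on $n$ and have fine structure. Without filtering, we have not found the exponent of the SGCP, or the exact exponent in Theorem~\ref{thm:iid}(b). Filters chosen in response to the data are not covered.

\appendix

\section{Proof of Lemma~\ref{lem:mass}}

We use three facts from \cite{VV} about $\Pi_a$ and its RKHS $\mathbb H^a$, valid for large $a$.
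\begin{itemize}
\item Lemma 4.1: if $h(x)=\int e^{i\langle\xi,x\rangle}\hat h(\xi)d\xi$ is real, then $\|h\|^2_{\mathbb H^a}\le a^d\int|\hat h(\xi)|^2/\mu(\xi/a)\,d\xi$.
\item Lemma 4.3: there is $w_a\in\mathbb H^a$ with $\|w_a-w\|_\infty\le Ca^{-\alpha}$ and $\|w_a\|^2_{\mathbb H^a}\le Ca^d$.
\item Lemma 4.6: $-\log\Pi_a(B(0,\delta))\le Ca^d\log^{d+1}(a/\delta)$ for small $\delta$.
\end{itemize}
The Cameron--Martin formula gives $\Pi_a(B(v,\delta))\ge e^{-\|v\|^2_{\mathbb H^a}/2}\Pi_a(B(0,\delta))$. Take $v=w_a+h$ and $\delta=\delta_n$ to obtain the first claim. For the second, integrate over $l\in[a,2a]$, which has prior mass at least $\exp(-Ca^dL^q)$. $\square$

\section{Proof of Lemma~\ref{lem:sieve}}

Since $\log\bar a\asymp L$, \eqref{eq:hyper} gives $\Pi(l>\bar a)\le e^{-6t'}$ for large $C_0$. Truncation multiplies this by at most $\exp(Ca_n^dL^q)=e^{o(t')}$. Also $\Pi(\lambda^*>n^{2/\kappa})\le Ce^{-cn^2}$.

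Fix $l\le a$, where $a\in\{a_n,\bar a\}$. The tail bound on $\mu$ gives $(\E\|\partial^jg\|_2^2)^{1/2}\le C|j|!(Ca)^{|j|}$. By Sobolev's inequality, $\E\|\partial^jg\|_\infty\le Ca^d|j|!(Ca)^{|j|}$. For large $C_1$, the norm $\sum_j\|\partial^jg\|_\infty/\{|j|!(C_1a)^{|j|}\}$ therefore has mean at most $Ca^d\le Cn$. By Gaussian concentration it exceeds $n^2$ with probability at most $2e^{-cn^2}$.

For $1\le l\le\bar a$, the covariance operator of $\partial_1^Dg$ on $L^2(S)$ has norm at most
\[
\sup_\xi\xi_1^{2D}l^{-d}\mu(\xi/l)\le C\bar a^{2D-d}.
\]
For $l<1$ its norm is at most its trace, which is bounded. So outside probability $e^{-5t'}$,
\[
\|\partial_1^Dg\|_2\le C\big(\bar a^D+\sqrt{t'}\,\bar a^{D-d/2}\big)\le C_2(t')^{D/d}.
\]
This proves the bounds on prior mass.

Divide the given cube into at most $C(1+v\bar a^d)$ cubes of side at most $1/(2dC_1\bar a)$. On each, the Taylor remainder of order $J$ of any $g\in\cG(\bar a)$ is at most $n^22^{-J}$, and every Taylor term is at most $n^2$. Take $J=C_kL$ and discretise the $O(L^d)$ coefficients, allowing $n^{C_k}$ values for each. This gives the partition for $g$. On $\cS$, the QGCP and SGCP rates are Lipschitz in $(\lambda^*,g)$ with constant at most $n^C$. It remains only to increase $k$ and discretise $\lambda^*$. $\square$

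\section{Proof of Lemma~\ref{lem:gap}}

Group the indices $1,\dots,DI$ into $I$ blocks of $D$ consecutive indices. Choose uniformly and independently a block, a position in the block, and $u,x'$ as in \eqref{eq:point}. Let $i$ be the resulting index. Then $x_i(y)$ is uniform on $F(y)$. Below, $o(1)$ denotes convergence to zero in probability under this choice.

By hypothesis and a union bound, $\lambda=r_0+o(1)$ at all $D$ points of $F_0$ determined by the block and $(u,x')$. These points lie on a line parallel to $e_1$, with spacing $2\pi/\omega$. With probability tending to one, $|g|\le CL$ at each of them. For the QGCP this is immediate. For the SGCP, the hypothesis on $F_1$ forces $\lambda^*\ge r_1-o(1)$, while $\lambda^*\le n^{2/\kappa}$. So $\sigma(g)=\lambda/\lambda^*$ lies between $cn^{-2/\kappa}$ and $r_0/r_1+o(1)$ at these points.

The blocks correspond to a division of $U$ into $I$ equal slices. Let $\Sigma$ be the segment of our line in the chosen slice; it has length $2\pi D/\omega$. Since $D\ge3$,
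\begin{equation}\label{eq:interp}
\sup_\Sigma|\partial_1^2g|\le C\omega^2\Big(\max_{D\text{ points}}|g|+\frac{\omega^{-D}}{|\Sigma|}\int_\Sigma|\partial_1^Dg|\Big).
\end{equation}
To see this, rescale by $\omega$ and subtract the Taylor polynomial of degree $D-1$. The integral bounds the remainder and its second derivative, and the polynomial is controlled by its values at the $D$ points.

By the Cauchy--Schwarz inequality and the definition of $\cS$, the second term in brackets has mean at most
\[
C\omega^{-D}t^{D/d}|U|^{-1/2}\le CAL^{3Q+d/2}.
\]
So with probability tending to one, \eqref{eq:interp} is at most $C\omega^2AL^{3Q+d}$. The function $G(y)=g(x_i(y))$ then has $|G''|\le CL^{3Q+d}/A\le CL^{-2}$, and hence
\begin{equation}\label{eq:aff}
G(y)=G(0)+G'(0)y+o(1)\qquad\text{uniformly in }|y|\le\sqrt L.
\end{equation}

For the QGCP, $|G(\pm\sqrt{r_0})|=\sqrt{r_0}+o(1)$. If the two values have the same sign, \eqref{eq:aff} gives $G(\sqrt{r_1})^2=r_0+o(1)$. If they have opposite signs, it gives $G(\sqrt{r_1})^2=r_1+o(1)$. This proves the lemma for the QGCP.

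For the SGCP, $\lambda^*\sigma(G(0))=r_0+o(1)$. Let $y=M^j$. If $G'(0)y\le M^{-1/3}$, then $\lambda(x_i(y))\le r_0+o(1)$, because $\log\sigma$ is increasing and $1$-Lipschitz. If $G'(0)y\ge M^{1/3}$, then
\[
\frac1{\lambda(x_i(y))}=\frac{1+e^{-G(y)}}{\lambda^*}\le\frac1{\lambda^*}+\frac{e^{-M^{1/3}+o(1)}}{\lambda^*\sigma(G(0))}\le\frac1{r_1}+o(1).
\]
Both estimates are uniform in $j$. At most one of the $M$ values of $j$ falls under neither case, and $M\to\infty$. $\square$

\section{Proof of Lemma~\ref{lem:mid}}

Let $\delta=C\delta_n$, and let $\Pi'$ be the restriction of $\Pi$ to $\{a_n\le l\le\bar a\}$. Uniformly over $a\in[a_n,\bar a]$, log-concavity and Lemma~\ref{lem:mass} give
\[
\Pi_a(B(\bar g,\delta))\ge\Pi_a(B(g,\delta))^{1/2}\,\Pi_a(B(g_0,\delta))^{1/2}\ge e^{-o(t)}\,\Pi_a(B(g,\delta)).
\]
Integrating over $a$ gives $\Pi(B(\bar g,\delta))\ge e^{-o(t)}\Pi'(B(g,\delta))$. By Lemma~\ref{lem:sieve}, $\cS$ splits into $e^{o(t)}$ pieces of diameter at most $\delta$. Each piece contributes at most one to $\int_\cS d\Pi'/\Pi'(B(g,\delta))$. $\square$

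\section{The Gamma prior}\label{app:gamma}

Consider the SGCP with $\lambda_0\equiv1$, radii as in \eqref{eq:range}, and a Gamma prior of rate $b$ on $l^d$. We show that $\bar f_n\ge e^{-C\sqrt b\,t}$ for large $n$, with $C$ independent of $b$. So for small $b$, the first assertion of Theorem~\ref{thm:half}(b) fails at $q=0$. The idea of imitating a constant by rapidly oscillating functions comes from \cite{BSW}.

Take $\Gamma\equiv T=C_3t$ and $\cA=\{|\lambda^*-2|\le1/n,\ l^d\ge t/\sqrt b\}$, so that $\Pi(\cA)=e^{-\sqrt b\,t+o(t)}$. Given hyperparameters in $\cA$, the rate has mean $1+O(1/n)$, and the covariance operator of $g$ on $L^2(S)$ has norm at most $C\sqrt b/t$.

We apply Gaussian concentration twice. First, $\|\sqrt\lambda-1\|_2^2$ concentrates at a positive constant. Hence $\cA'=\cA\cap\cB$ has $\Pi(\cA')\ge\Pi(\cA)/2$ if $C_3$ is large. Second,
\[
\int\frac{m_{\cA'}^2}{p_{\lambda_0}}\le\iint_{\cA\times\cA}\exp\Big(T\int(\lambda-1)(\lambda'-1)\Big)d\Pi\,d\Pi\le\Pi(\cA)^2e^{C\sqrt b\,t+C}.
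\]
The claim now follows from the Cauchy--Schwarz and H\"older inequalities, which give
\[
f_n\ge\Big(\int\sqrt{p_{\lambda_0}m_{\cA'}}\Big)^2\ge\Pi(\cA')^3\Big/\int\frac{m_{\cA'}^2}{p_{\lambda_0}}.\qquad\square
\]

\end{document}
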